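\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{On the Homogeneity Test for Many Populations\\ under Random Censorship}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this work, the minimax rate of the homogeneity problem for right-censored lifetimes is determined when there are many populations and each contributes a fixed number $n$ of subjects. The lifetimes may have any number $k\le\infty$ of categories, or be continuous. Every subject has its own unknown independent censoring law, and escapes censoring with probability at least $\gamma$. We find, up to constant factors, the number of populations needed to detect a heterogeneity of size $\eps$ in Kolmogorov distance. For $n=1$ no number suffices, and for $n\ge3$ it is $\eps^{-4}$, as without censoring. For pairs there is a phase transition at $\gamma=3-2\sqrt2$. Above this value the answer is $\eps^{-4}$, at this value a logarithm appears, and below it the answer is
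\[
\eps^{-4}\big(k\wedge \eps^{-2/(1+2\beta)}\big)^{1-4\beta},\qquad \beta=\tfrac2\pi\arctan\sqrt\gamma .
\]
With infinitely many categories, the exponent of $1/\eps$ therefore grows continuously from $4$ to $6$ with the amount of censoring. The loss disappears when the censoring laws are known, although they factor out of the likelihood.
\end{abstract}

\noindent\textit{AMS subject classifications.} Primary 62G10, 62N03; secondary 62C20.

\noindent\textit{Keywords.} Survival analysis, log-rank statistics, minimax testing, many populations, phase transition.

\tableofcontents

\section{Introduction}

Lifetime data are often collected in a large number of small groups: siblings in a family study, litters in an animal experiment, or the few patients recruited by each center of a trial. A basic question is whether all groups share one lifetime distribution. It has to be answered under right-censoring, and the follow-up usually varies from subject to subject, even inside a group.

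The general random censorship model of Gill~\cite{Gill} describes this situation. In population $p=1,\ldots,J$, the lifetimes $W^p_1,\ldots,W^p_n$ have a common law $F^p$. Each $W^p_m$ is censored by a variable $C^p_m$ with a law of its own, all variables are independent, and the data are
\[
X^p_m=W^p_m\wedge C^p_m,\qquad \delta^p_m=\one\{W^p_m\le C^p_m\}.
\]
The hypothesis of interest is
\[
H_0:\ F^1=\cdots=F^J .
\]

For fixed $J$ and large $n$ the subject is well developed. The weighted log-rank tests are treated in~\cite{Gill,ABGK}, and omnibus tests which detect crossing hazard functions can be found in~\cite{Schumacher,GSH,FR}. Le\~ao and Ohashi~\cite{LO} construct a Cram\'er-von Mises test from the log-rank processes of $J$ discrete populations with infinitely many categories. Their aim is a test that detects every alternative, whatever the censoring and the number of categories. In their simulations of the significance level, the effect of $J$ is stronger under heavier censoring. This suggests the question studied here: how do the number of populations, the number of categories and the amount of censoring jointly limit what \emph{any} test can detect?

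Much less is known for large $J$. The residual-based tests of Commenges and Andersen~\cite{CA} and Gray~\cite{Gray} are aimed at proportional group effects. For uncensored data, omnibus tests and detection limits are given by Zhan and Hart~\cite{ZH}, Levi et al.~\cite{LRR} and Cai et al.~\cite{CKT}. Garg et al.~\cite{GPSV} show, in a related problem, how much is gained by passing from one to two observations per source. To our knowledge, no minimax rate was available for many censored populations.

Let us explain the difficulty. Suppose that the lifetimes are discrete and that the null hazard function $h$ is known. Let
\[
LR^p_m(r):=\sum_{\ell\le r}\big[\delta^p_m\one\{X^p_m=\ell\}-\one\{X^p_m\ge\ell\}h(\ell)\big]
\]
be the log-rank process of one subject. In a Cram\'er-von Mises statistic, the evidence for heterogeneity is carried by the cross products
\begin{equation}\label{cross}
\sum_r\phi^2(r)\,LR^p_1(r)\,LR^p_2(r).
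\end{equation}
The increment of $LR^p_m$ at $\ell$ has mean $\PP[C^p_m\ge\ell]\,\mu^p(\ell)$, where $\mu^p(\ell)=\PP[W_m^p\ge\ell](h^p(\ell)-h(\ell))$ and $h^p$ is the hazard function of $F^p$. If the two subjects have the same censoring law, the mean of~\eqref{cross} is a sum of squares. Suppose instead that one subject is never censored, and the other is censored at $\tau$ with probability $1-\gamma>0$. Let the hazards cross there, with $\mu^p(\tau)=t$, $\mu^p(\tau+1)=-t\gamma^{-1/2}$ and $\mu^p=0$ elsewhere. Then
\[
\E\big[LR^p_1(r)LR^p_2(r)\big]=t^2(1-\gamma^{1/2})(1-\gamma^{-1/2})<0,\qquad r>\tau .
\]
Heterogeneous populations can thus cancel one another. With a bounded number of subjects per population, the censoring laws cannot be estimated in order to correct this.

We determine exactly how far this cancellation can go. Let $\gamma$ be a lower bound for the probability that a subject escapes censoring, and let $\eps$ be the size of the heterogeneity. For pairs and infinitely many categories, Theorem~\ref{thm:pairs} shows that the necessary and sufficient number of populations is of order
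\begin{equation}\label{intro-rate}
\begin{cases}
\eps^{-4}, & \gamma>3-2\sqrt2,\\[2pt]
\eps^{-4}\log(1/\eps), & \gamma=3-2\sqrt2,\\[2pt]
\eps^{-6/(1+\frac4\pi\arctan\sqrt\gamma)}, & \gamma<3-2\sqrt2 .
\end{cases}
\end{equation}
The theorem also gives the rate for each finite number of categories. Theorem~\ref{thm:triples} shows that three subjects per population restore the rate $\eps^{-4}$ for every $\gamma>0$. The reason is that the observed censoring time of one subject tells us where to inspect the other two. Corollary~\ref{cor:known} shows that pairs have the rate $\eps^{-4}$ if the censoring law is common within each population, which is the sampling scheme analyzed in~\cite{LO}, or if the censoring laws are known.

In particular, knowledge of the censoring laws changes the minimax exponent, although these laws cancel from every likelihood ratio for the lifetime laws. This is a phenomenon of the kind found by Robins and Ritov~\cite{RR} in estimation with high-dimensional covariates. Here it occurs in the classical $J$-sample problem.

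The upper bound for pairs replaces the Cram\'er-von Mises weights by resolvents of a fractional Laplacian. Its key step (Lemma~\ref{lem:pos}) combines the angle estimate of Helson and Szeg\H{o}~\cite{HS} with the exponential perturbation of Dirichlet forms due to Davies~\cite{Davies}. Large atoms are spread over several points, an idea of Gill~\cite{Gill} which is discussed in~\cite{LO}. The lower bound follows the standard mixture method~\cite{IS}. Its main ingredient (Lemma~\ref{lem:mask}) is a family of crossing hazards, built from fractional differencing coefficients~\cite{Hosking}, whose cross products cancel almost exactly.

Section~\ref{sec:model} fixes the model and Section~\ref{sec:main} states the rates. The test statistics are constructed in Section~\ref{sec:stat}. Sections~\ref{sec:pf1},~\ref{sec:pf2} and~\ref{sec:pf3} prove Theorem~\ref{thm:pairs}, Theorem~\ref{thm:triples} and Corollary~\ref{cor:known}, respectively. The auxiliary results are proved in the Appendix.

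\section{The Random Censorship Model for Many Populations}\label{sec:model}

We fix a nonempty Borel set $\mathcal X\subset(0,\infty)$ of possible failure times. Its cardinality is denoted by $k$, with $k=\infty$ whenever $\mathcal X$ is infinite. The main examples are $\{1,\ldots,k\}$, the positive integers, and an interval. The value $\infty$ stands for ``beyond the end of the study''.

For $1\le p\le J$ and $1\le m\le n$, the lifetime $W^p_m$ has law $F^p$ on $\mathcal X\cup\{\infty\}$, and the censoring variable $C^p_m$ takes values in $(0,\infty]$. These $2nJ$ variables are independent, and we observe the pairs $(X^p_m,\delta^p_m)$. We write
\[
F^p(t):=\PP[W^p_m\le t],\qquad \bar F^p(t):=\PP[W^p_m\ge t],\qquad \bar G^p_m(t):=\PP[C^p_m\ge t].
\]
Given $\gamma\in(0,1]$ and $\eta\in(0,1)$, our only assumptions are the following.

\medskip
\noindent\textbf{(A1)} $\PP[C^p_m=\infty]\ge\gamma$ for all $p$ and $m$.

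\smallskip
\noindent\textbf{(A2)} $\PP[W^p_m=\infty]\ge\eta$ for all $p$ and $m$.
\medskip

\begin{remark}
These are the usual conditions for inference on a time window $(0,T]$. One records lifetimes larger than $T$, and censoring times not smaller than $T$, as $\infty$. Then \textbf{(A1-A2)} read $\PP[C^p_m\ge T]\ge\gamma$ and $\PP[W^p_m>T]\ge\eta$.
\end{remark}

Heterogeneity is measured by the root mean square Kolmogorov distance $\Delta$, where
\[
\Delta^2:=\frac1{J^2}\sum_{p,q=1}^J\|F^p-F^q\|_\infty^2 .
\]
Fix $\alpha\in(0,1/2)$. A possibly randomized test \emph{separates at distance $\eps$} if, for all laws satisfying \textbf{(A1-A2)}, it rejects with probability at most $\alpha$ when $\Delta=0$, and with probability at least $1-\alpha$ when $\Delta\ge\eps$. We define
\[
J_n(\eps):=\inf\{J_0\ge2:\ \text{for every }J\ge J_0\text{ some test separates at distance }\eps\}.
\]

Throughout, $x\lesssim y$ means that $x$ is at most a constant multiple of $y$, and $x\asymp y$ means $x\lesssim y\lesssim x$. Unless stated otherwise, these constants and the positive constants $c,c',c_0,\ldots$ depend only on $(\alpha,\gamma,\eta)$. They never depend on $\mathcal X$, $k$, $J$ or $\eps$.

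\section{Minimax Rates for the Homogeneity Test}\label{sec:main}

The censoring enters the rates through the number
\begin{equation}\label{beta}
\beta:=\frac2\pi\arctan\sqrt\gamma\in(0,1/2],\qquad\text{which satisfies}\qquad \frac{\gamma^{1/2}+\gamma^{-1/2}}2=\frac1{\sin\pi\beta}.
\end{equation}
Since $\tan(\pi/8)=\sqrt2-1$, we have $\beta=1/4$ exactly when $\gamma=3-2\sqrt2\approx0.172$. For $b>0$ and $x\ge1$ we set
\[
\Phi_b(x):=\begin{cases}x^{1-4b},& b<1/4,\\ 1+\log x,& b=1/4,\\ 1,& b>1/4.\end{cases}
\]

\begin{theorem}\label{thm:pairs}
There is $\eps_0=\eps_0(\alpha,\gamma,\eta)>0$ such that, for every $\mathcal X$ and $0<\eps\le\eps_0$,
\begin{equation}\label{rate}
J_2(\eps)\asymp\eps^{-4}\,\Phi_\beta\big(k\wedge\eps^{-2/(1+2\beta)}\big).
\end{equation}
\end{theorem}

For $k=\infty$ this is~\eqref{intro-rate}. The exponent is then about $4.32$ for $\gamma=0.1$ and $5.32$ for $\gamma=0.01$, and it tends to $6$ as $\gamma\to0$. The number of categories affects the rate if and only if $\gamma\le3-2\sqrt2$. The next result covers all other sample sizes.

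\begin{theorem}\label{thm:triples}
For every $\mathcal X$ and $0<\eps\le\eps_0$,
\[
J_1(\eps)=\infty\qquad\text{and}\qquad J_n(\eps)\asymp\eps^{-4}\quad\text{for }n\ge3 .
\]
Here $\eps_0>0$ and the constant in the lower bound may also depend on $n$.
\end{theorem}

\begin{corollary}\label{cor:known}
We have $J_2(\eps)\asymp\eps^{-4}$, for every $\gamma$, every $\mathcal X$ and $0<\eps\le\eps_0$, in each of the following variants of the problem.
\begin{enumerate}
\item[(i)] The censoring laws are unknown, but $\bar G^p_1=\bar G^p_2$ for each $p$.
\item[(ii)] The censoring laws are known, and the test may depend on them.
\end{enumerate}
\end{corollary}

\begin{remark}
The upper bounds apply to unequal sample sizes $n_p\ge n$, by discarding subjects. The lower bounds remain true if $\|F^p-F^q\|_\infty$ is replaced by the smaller quantity $|F^p\{\infty\}-F^q\{\infty\}|$; see Lemma~\ref{lem:mix}. So the rate~\eqref{rate} also governs the detection of differences in the probability of surviving the study.
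\end{remark}

\begin{remark}
Our tests use the values of $\eps$, $\gamma$ and $\eta$, and we do not optimize constants. Nor do we track the dependence on a growing $n$.
\end{remark}

\section{The Log-Rank-Type Statistics}\label{sec:stat}

\subsection{Residuals}\label{sec:res}
Let $R^p_m$ be the unit mass at $X^p_m$ if $\delta^p_m=1$ and $X^p_m<\infty$, and the zero measure otherwise. Let $V^p_m(t):=\one\{X^p_m\ge t\}$. Split the populations into three sets whose sizes differ by at most one, and let $\mathcal P$ be one of them. From this \emph{pilot} set we compute the truncated Nelson-Aalen estimator
\[
\hat h(dt):=\frac{R(dt)}{V(t)\vee v},\qquad R:=\sum_{p\in\mathcal P}R^p_1,\quad V:=\sum_{p\in\mathcal P}V^p_1,\quad v:=\frac{\gamma\eta|\mathcal P|}2 .
\]
It consists of finitely many atoms of size at most one, and its total mass is at most $2/(\gamma\eta)$. Let $\hat F(t):=1-\prod_{r\le t}(1-\hat h\{r\})$.

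Next we choose an integer resolution $1\le K\le k$ and define \emph{cut points}. If $K=k$, they are the points of $\mathcal X$, and we set $\kappa:=0$. If $K<k$, they are the jump points of $t\mapsto\lfloor K\hat h(0,t]\rfloor$, and we set $\kappa:=1/K$. The cut points and the complementary open intervals partition $(0,\infty)$ into \emph{cells}. Every open cell $I$ satisfies $\hat h(I)\le\kappa$ and $K\hat h(I)<1$.

Going from left to right, we assign to each cell $I$ the next $n_I:=1+\lfloor K\hat h(I)\rfloor$ positive integers, which we call its \emph{sites}. An open cell has one site, and at most $7K/(\gamma\eta)$ sites are used in all. Let $\sigma(t)$ be the last site of the cell containing $t$. Let $\Lambda\ge2$ be a power of two, specified below, and let $N=\Lambda^d$ be the smallest power of $\Lambda$ with $N\ge7K/(\gamma\eta)$.

For a finite signed measure $\mu$ on $(0,\infty)$, define $S\mu\in\R^N$ by $(S\mu)(s):=\mu(I)/n_I$ if $s$ is a site of $I$, and $(S\mu)(s):=0$ if $s$ is unused. Thus $0\le S\hat h\le1/K$. The \emph{residual} of a subject outside the pilot set is
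\[
Z^p_m:=S\big(R^p_m-V^p_m\hat h\big)\in\R^N .
\]

\subsection{Fractional weights}
Vectors of $\R^N$ are extended by zero to elements of $\ell^2(\Z)$. Besides $\|\cdot\|_1$ and $\|\cdot\|_2$, we use the norm
\[
\|x\|_*:=\max_r\Big|\sum_{s\le r}x(s)\Big| .
\]
For $0<b<1/2$, let $\mathsf L$ be the discrete fractional Laplacian
\[
(\mathsf Lx)(s):=\sum_{s'\ne s}\varphi(s-s')\,[x(s)-x(s')],\qquad \varphi(s):=\int_0^1\!\!\int_0^1\frac{dy\,dz}{|s+y-z|^{1+2b}}\quad(s\neq0).
\]
Since $\varphi(s)$ is of order $|s|^{-1-2b}$, this is a bounded nonnegative convolution operator on $\ell^2(\Z)$. Its Fourier symbol $\hat{\mathsf L}(\lambda)$ is of order $|\lambda|^{2b}$ on $[-\pi,\pi]$. For a power of two $N$, we put $D_N:=\sqrt{N\Phi_b(N)}\le N$ and
\begin{equation}\label{Q}
\mathsf Q_N:=D_N\,\mathrm{Id}+N^{1/4}\sum_{M=1,2,4,\ldots,N}M^{3/4}\mathsf A_M,\qquad \mathsf A_M:=(\mathrm{Id}+M^{2b}\mathsf L)^{-1}.
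\end{equation}
The form $q_N(x,y):=\langle x,\mathsf Q_Ny\rangle$ takes the place of~\eqref{cross}.

\subsection{The tests}
For \emph{pairs} we take $b:=\beta\wedge\frac13$, $\Lambda:=2$ and
\begin{equation}\label{Upair}
U^p:=q_N(Z^p_1,Z^p_2).
\end{equation}

For \emph{triples} we take $b:=\beta\wedge\frac18$, a large constant $\Lambda$, and $\rho:=\Lambda^{1-b}$. Let $\mathcal B_j$, $0\le j\le d$, be the partition of $\{1,\ldots,N\}$ into $\Lambda^j$ consecutive blocks of equal length. For $j<d$, a block $B\in\mathcal B_j$ has $\Lambda$ children in $\mathcal B_{j+1}$, and $[x]_B\in\R^\Lambda$ denotes the vector of sums of $x$ over these children. We set
\begin{equation}\label{Utriple}
U^p:=\sum_{(m,m',m'')}\ \sum_{j=0}^{d-1}\ \sum_{B\in\mathcal B_j}w^p_m(B)\;q_\Lambda\big([Z^p_{m'}]_B,[Z^p_{m''}]_B\big),
\end{equation}
where the first sum runs over the cyclic permutations of $(1,2,3)$ and
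\[
w^p_m(B):=\Lambda^{j/4}+\rho^j\,\one\{\delta^p_m=0,\ \sigma(X^p_m)\in B\},\qquad B\in\mathcal B_j .
\]
Thus two subjects are compared with extra weight, at all scales, around the censoring time of the third.

In both cases the test rejects $H_0$ if
\begin{equation}\label{test}
T_{\mathcal P}:=\frac1J\sum_{p\notin\mathcal P}U^p\ \ge\ c_*\eps^2\quad\text{for at least one of the three choices of }\mathcal P .
\end{equation}

To analyze it we condition on the pilot data, and write $\E'$ for the conditional expectation. For $p\notin\mathcal P$ we have $\E'Z^p_m=S(\bar G^p_m\mu^p)$, where
\[
\mu^p(dt):=F^p(dt)-\bar F^p(t)\,\hat h(dt)\quad\text{on }(0,\infty).
\]
We put $u^p:=S\mu^p$. We shall find a constant $\nu\in(0,1)$, a function $\Phi(K)\ge1$, and numbers $\Theta^p\ge0$ depending on the pilot data, such that the following conditions hold for all $K$ and all values of the pilot data.

\medskip
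\noindent\textbf{(T1)} $\|u^p\|_*^2\lesssim\Theta^p\lesssim K\|u^p\|_2^2$.

\smallskip
\noindent\textbf{(T2)} $c\,\Theta^p-c'K^{1-\nu}\kappa^2\le\E'U^p\le c'\big(K\|u^p\|_2^2+K^{1-\nu}\kappa^2\big)$.

\smallskip
\noindent\textbf{(T3)} $\E'(U^p)^2\lesssim\Phi(K)+K\Theta^p$.
\medskip

\begin{proposition}\label{prop:test}
Assume \textbf{(T1-T3)}. There are constants $A,A'\ge1$ and $c_*>0$ with the following property. If $0<\eps\le1$,
\[
K=k\wedge\big\lceil(A\eps^{-2})^{1/(1+\nu)}\big\rceil\qquad\text{and}\qquad J\ge A'\Phi(K)\eps^{-4},
\]
then the test~\eqref{test} separates at distance $\eps$.
\end{proposition}

\section{Proof of Theorem~\ref{thm:pairs}}\label{sec:pf1}

Proposition~\ref{prop:test} and the five lemmas of this section are proved in the Appendix. The first lemma is the source of the exponent $\beta$ in the upper bound.

\begin{lemma}\label{lem:pos}
Let $0<b<1/2$ and let $\theta_1,\theta_2:\Z\to[\gamma,1]$ be nonincreasing. If $b\le\beta$, or if $\theta_1=\theta_2$, then $\langle\mathsf Lx,(\theta_1/\theta_2)\,x\rangle\ge0$ for every $x\in\ell^2(\Z)$.
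\end{lemma}

\begin{lemma}\label{lem:form}
The following bounds hold, with constants depending only on $b$ and $\gamma$.
\begin{enumerate}
\item[(i)] The operator norm of $\mathsf Q_N$ is $\lesssim N$, and its rows have $\ell^2$ norm $\lesssim D_N$. In particular, $|q_N(x,y)|\lesssim D_N\|x\|_1\|y\|_2$.
\item[(ii)] Under the assumptions of Lemma~\ref{lem:pos}, all $u,e_1,e_2\in\R^N$ satisfy
\[
q_N(\theta_1u+e_1,\theta_2u+e_2)\ge c\big(\|u\|_*^2+D_N\|u\|_2^2\big)-c'D_N\big(\|e_1\|_1^2+\|e_2\|_1^2\big).
\]
\end{enumerate}
\end{lemma}

When only one population $p\notin\mathcal P$ is involved, we drop the superscript $p$. Let
\[
\omega_m(s):=\PP[C_m<\infty,\ \sigma(C_m)=s],
\]
computed with the pilot data held fixed.

\begin{lemma}\label{lem:res}
The residuals have the following properties.
\begin{enumerate}
\item[(i)] $\E'Z_m=\theta_mu+e_m$, where $\theta_m:\Z\to[\gamma,1]$ depends on $m$ only through $\bar G_m$, and
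\[
0\le\theta_m(s)-\theta_m(s+1)\le\omega_m(s)+\omega_m(s+1),\qquad |e_m(s)|\le\kappa\,\omega_m(s).
\]
\item[(ii)] $\|F-\hat F\|_\infty\le2(\|u\|_*+\kappa)$.
\item[(iii)] Let $f(s):=|u(s)|+2/K$ for $1\le s\le N$. For $m\ne m'$ and every $N\times N$ matrix $\Gamma$,
\[
\E'\langle Z_m,\Gamma Z_{m'}\rangle^2\lesssim\sum_{s,s'}\Gamma(s,s')^2f(s)f(s').
\]
\end{enumerate}
\end{lemma}

The lower bound rests on the next two lemmas. The first is the usual reduction to mixtures.

\begin{lemma}\label{lem:mix}
Let $\Pi_0$ and $\Pi_1$ be priors on the lifetime and censoring laws of one population, both supported on \textbf{(A1-A2)}. Let $P_0$ and $P_1$ be the resulting laws of its data, and let $\chi^2$ be the chi-squared divergence of $P_1$ from $P_0$. Suppose that $F=F_0$ under $\Pi_0$, and that for some $c,t>0$ each of the two events
\[
\big\{\pm\big(F\{\infty\}-F_0\{\infty\}\big)\ge ct\big\}
\]
has $\Pi_1$-probability at least $c$. There is $c_1=c_1(c,\alpha)>0$ such that $\eps\le c_1t$ and $\chi^2\le c_1$ imply $J_n(\eps)\ge c_1/\chi^2$.
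\end{lemma}

For an integer $\tau$, let $\vartheta_\tau(\ell):=1$ if $\ell\le\tau$, and $\vartheta_\tau(\ell):=\gamma$ if $\tau<\ell\le\infty$. We write $\|\cdot\|_{HS}$ for the Hilbert-Schmidt norm.

\begin{lemma}\label{lem:mask}
Let $\beta\le1/4$, $a:=\frac12+\beta$ and $K\ge1$. There is a random pair $(\tau,y)\in\{1,\ldots,K\}\times\R^K$ such that, with $x:=\vartheta_\tau y$:
\begin{enumerate}
\item[(i)] $\|y\|_\infty\lesssim K^a$ and $\|y\|_1\lesssim K$ surely, and $\max_\ell\E|y(\ell)|\lesssim1$;
\item[(ii)] with probability at least $c$, we have $\tau=K$ and $\sum_\ell y(\ell)\ge cK$;
\item[(iii)] $\|\E(x\otimes y+y\otimes x)\|_{HS}^2\lesssim K^2/\Phi_\beta(K)$.
\end{enumerate}
\end{lemma}

\medskip
\noindent\textit{Proof of Theorem~\ref{thm:pairs}: upper bound.}
We check \textbf{(T1-T3)} for~\eqref{Upair}, with
\[
\Theta:=\|u\|_*^2+D_N\|u\|_2^2,\qquad\Phi:=\Phi_b,\qquad\nu:=\begin{cases}2b,&b<1/4,\\1/3,&b\ge1/4.\end{cases}
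\]
Here $N\asymp K$ and $D_N\lesssim K^{1-\nu}$. Condition \textbf{(T1)} holds because $\|u\|_*^2\le N\|u\|_2^2$. By independence and Lemma~\ref{lem:res}(i),
\[
\E'U=q_N(\theta_1u+e_1,\theta_2u+e_2),\qquad\|e_m\|_1\le\kappa .
\]
Lemma~\ref{lem:form}(ii) gives the lower bound in \textbf{(T2)}. Lemma~\ref{lem:form}(i) gives
\[
|\E'U|\lesssim N\|u\|_2^2+D_N\kappa\|u\|_2+D_N\kappa^2,
\]
which implies the upper bound in \textbf{(T2)}. Since $\mathsf Q_N$ is a convolution, Lemma~\ref{lem:res}(iii) and Young's inequality give
\[
\E'U^2\lesssim D_N^2\|f\|_2^2\lesssim D_N^2\big(\|u\|_2^2+K^{-1}\big)\lesssim K\Theta+\Phi_b(K),
\]
which is \textbf{(T3)}. Finally $\Phi_b=\Phi_\beta$, and the resolution of Proposition~\ref{prop:test} satisfies $\Phi_\beta(K)\asymp\Phi_\beta(k\wedge\eps^{-2/(1+2\beta)})$. The upper bound follows.

\medskip
\noindent\textit{Proof of Theorem~\ref{thm:pairs}: lower bound.}
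We begin with a bound valid for every $n$. Take no censoring and a single possible failure time. Let $F\{\infty\}=\eta_0:=(1+\eta)/2$ under $\Pi_0$, and $F\{\infty\}=\eta_0\pm t$ with a fair sign under $\Pi_1$. For small $t$, a direct computation gives
\begin{equation}\label{easy}
\chi^2=\tfrac12\big[(1+z)^n+(1-z)^n\big]-1,\qquad z:=\frac{t^2}{\eta_0(1-\eta_0)} .
\end{equation}
Lemma~\ref{lem:mix} with $t=\eps/c_1$ yields $J_2(\eps)\gtrsim\eps^{-4}$. This settles the case $\beta>1/4$.

Now let $\beta\le1/4$. For a small constant $c_0$ and $0<t\le c_0$, put
\[
K:=k\wedge\lfloor(c_0/t)^{1/a}\rfloor .
\]
Choose $K$ points of $\mathcal X$ and label them $1,\ldots,K$ in increasing order. Let $F_0$ be the law on $\{1,\ldots,K,\infty\}$ with constant hazard $h:=(1-\eta)/(2K)$ at these points. Then $F_0\{\infty\}\ge\eta_0$. Under $F_0$, the martingale differences
\[
\xi_\ell(W):=\one\{W=\ell\}-h\,\one\{W\ge\ell\},\qquad1\le\ell\le K,
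\]
are centered and orthogonal, with variances at most $h$. For $y\in\R^K$ write $\xi[y]:=\sum_\ell y(\ell)\xi_\ell$, so that $|\xi[y]|\le2\|y\|_\infty$.

Take $(\tau,y)$ and $x$ from Lemma~\ref{lem:mask}, and define
\[
g_0:=th\sum_{\ell\le\tau}y(\ell),\qquad g:=g_0+t\,\xi[y],\qquad w:=t\,\E[g_0(x+y)] .
\]
Part (i) of that lemma gives $|g_0|\lesssim t$, $|g|\lesssim tK^a\le c_0$ and $\|w\|_\infty\lesssim t^2$. Hence, for $c_0$ small,
\[
F^\pm:=\frac{1\pm g}{1\pm g_0}\,F_0\qquad\text{and}\qquad F^\circ:=\big(1-\tfrac12\xi[w]\big)F_0
\]
are probability laws which satisfy \textbf{(A2)}. The choice of $g_0$ makes $g\,\one\{W>\tau\}=t\sum_{\ell>\tau}y(\ell)\xi_\ell$. Therefore
\begin{equation}\label{ident}
\int_{\{W>\tau\}}g\,dF_0=0,\qquad\vartheta_\tau\,g=g_0+t\,\xi[x].
\end{equation}

Call a subject \emph{exposed} if its censoring variable equals $\tau$ with probability $1-\gamma$, and $\infty$ otherwise. We regard a measure on $\{1,\ldots,K,\infty\}$ as a measure on the outcomes with $\delta=1$. Let $Q_\tau$ be the law of $(X,\delta)$ for an exposed subject with lifetime law $F_0$. By~\eqref{ident}, the corresponding law under $F^\pm$ is
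\[
\frac{Q_\tau\pm(g_0+t\,\xi[x])F_0}{1\pm g_0}.
\]
Indeed, the first identity in~\eqref{ident} treats the censored outcome, and the second treats the others.

We define the priors through unnormalized weights. For $\Pi_1$, draw $(\tau,y)$ and a fair sign, and use the lifetime law $F^\pm$. Expose one subject, chosen by a fair coin, and leave the other uncensored. Give this draw the weight $(1\pm g_0)^2$. Then add, with weight one, an uncensored pair with lifetime law $F^\circ$. For $\Pi_0$, the lifetime law is $F_0$. With weight one use the same random censoring scheme, and with weight $1+\E g_0^2$ use no censoring. Both total weights equal $2+\E g_0^2$.

Write $\phi\odot\phi':=\frac12(\phi\otimes\phi'+\phi'\otimes\phi)$. Averaging over the sign removes the terms of odd order, so that
\begin{align*}
(2+\E g_0^2)P_1&=\E[Q_\tau\odot F_0]+\Big\{\E\big[(g_0+t\xi[x])\odot(g_0+t\xi[y])\big]+\big(1-\tfrac12\xi[w]\big)^{\otimes2}\Big\}F_0^{\otimes2},\\
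(2+\E g_0^2)P_0&=\E[Q_\tau\odot F_0]+(1+\E g_0^2)F_0^{\otimes2}.
\end{align*}
Inside the braces, the terms $1\odot\xi[w]$ and $-1\odot\xi[w]$ cancel. We are left with
\[
(2+\E g_0^2)(P_1-P_0)=\sum_{\ell,\ell'}\Gamma(\ell,\ell')\,(\xi_\ell\otimes\xi_{\ell'})\,F_0^{\otimes2},\qquad\Gamma:=t^2\,\E[x\odot y]+\tfrac14w\otimes w .
\]
Since $P_0\ge\frac12F_0^{\otimes2}$, orthogonality and Lemma~\ref{lem:mask}(iii) give
\[
\chi^2\le h^2\|\Gamma\|_{HS}^2\lesssim\frac{t^4}{\Phi_\beta(K)}+t^8\lesssim\frac{t^4}{\Phi_\beta(K)} .
\]
The last step uses $\Phi_\beta(K)\le K\le t^{-2}$.

On the event in Lemma~\ref{lem:mask}(ii), we have $g_0\gtrsim t$ and $g(\infty)=0$. Thus $F^\pm\{\infty\}=F_0\{\infty\}/(1\pm g_0)$, and the hypothesis of Lemma~\ref{lem:mix} holds. Taking $t=\eps/c_1$, we obtain $J_2(\eps)\gtrsim\eps^{-4}\Phi_\beta(K)$ for $\eps\le\eps_0$. Since $1/a=2/(1+2\beta)$, the proof is complete.\qed

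\section{Proof of Theorem~\ref{thm:triples}}\label{sec:pf2}

The divergence~\eqref{easy} is zero for $n=1$, and is of order $t^4$ for each fixed $n\ge2$. Lemma~\ref{lem:mix} thus gives $J_1(\eps)=\infty$ and the lower bound for $n\ge3$. For the upper bound we may assume that $n=3$. By Proposition~\ref{prop:test}, it suffices to check \textbf{(T1-T3)} for~\eqref{Utriple}, with $\Phi=1$ and $\nu=b$.

Let $\omega:=\omega_1+\omega_2+\omega_3$, a measure of mass at most $3$. Let $B_j(s)$ be the block of $\mathcal B_j$ which contains $s$. For $0\le j<d$ and $B\in\mathcal B_j$ we set
\[
u_*(B):=\|[u]_B\|_*,\qquad E_j:=\sum_{B\in\mathcal B_j}\omega(B)\,u_*(B)^2,
\]
and we define
\[
\Theta:=\sum_{j<d}\sum_{B\in\mathcal B_j}\big(\Lambda^{j/4}+\rho^j\omega(B)\big)\,u_*(B)^2 .
\]
Let $l<d$, and let $s_0$ be the first site of $B_l(s)$. Each of the sets $\{s_0,\ldots,s-1\}$ and $\{s_0,\ldots,s\}$ is a disjoint union, over $l\le i<d$, of an initial run of children of $B_i(s)$. Hence
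\begin{equation}\label{path}
\Big|\sum_{s_0\le r<s}u(r)\Big|\vee\Big|\sum_{s_0\le r\le s}u(r)\Big|\le\sum_{l\le i<d}u_*(B_i(s)).
\end{equation}

We start with the lower bound in \textbf{(T2)}. In this step the constants do not depend on $\Lambda$. Let $B\in\mathcal B_j$ and let $\{s_0,\ldots,s_1\}$ be one of its children. Summation by parts gives
\[
\sum_{s=s_0}^{s_1}\theta_m(s)u(s)=\theta_m(s_1)\sum_{s=s_0}^{s_1}u(s)+\sum_{s=s_0}^{s_1-1}\big[\theta_m(s)-\theta_m(s+1)\big]\sum_{r=s_0}^su(r).
\]
The last sum is empty if $j=d-1$. Otherwise we bound it by Lemma~\ref{lem:res}(i) and~\eqref{path}. It follows that $[\E'Z_m]_B=\theta_{m,B}[u]_B+e_{m,B}$, where $\theta_{m,B}$ is nonincreasing with values in $[\gamma,1]$ and
\[
\|e_{m,B}\|_1\le\sum_{s\in B}\omega(s)\Big(\kappa+2\sum_{j<i<d}u_*(B_i(s))\Big).
\]
Two applications of the Cauchy-Schwarz inequality give
\begin{equation}\label{errsum}
\sum_{B\in\mathcal B_j}\|e_{m,B}\|_1^2\lesssim\kappa^2+\sum_{j<i<d}2^{i-j}E_i .
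\end{equation}
A finite censoring time is observed whenever $W_m=\infty$. So \textbf{(A2)} gives
\[
\Lambda^{j/4}+\eta\rho^j\omega_m(B)\le\E'w_m(B)\le2\rho^j .
\]
The three subjects are independent, and $D_\Lambda=\Lambda^{1-2b}$. We apply Lemma~\ref{lem:form}(ii) to each block and use~\eqref{errsum}. If $\rho\ge4$, then $\sum_{j<i}\rho^j2^{i-j}\le4\rho^{i-1}$, and therefore
\begin{align*}
\E'U&\ge c_2\Theta-c_3\Lambda^{1-2b}\sum_{j<d}\rho^j\Big(\kappa^2+\sum_{j<i<d}2^{i-j}E_i\Big)\\
&\ge\big(c_2-4c_3\Lambda^{-b}\big)\Theta-c_3\Lambda\rho^d\kappa^2 .
\end{align*}
We now fix $\Lambda$ so large that $\rho\ge4$ and $4c_3\Lambda^{-b}\le c_2/2$. From here on $\Lambda$ is a constant, so $N\asymp K$ and $\rho^d=N^{1-b}\asymp K^{1-b}$. The lower bound in \textbf{(T2)} follows.

Next, \eqref{path} with $l=0$ gives $\|u\|_*\le\sum_j\Lambda^{-j/8}\sqrt\Theta\lesssim\sqrt\Theta$. Moreover,
\begin{equation}\label{l1}
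\Theta\lesssim\sum_{j<d}\rho^j\sum_{B\in\mathcal B_j}\|u\one_B\|_1^2\le\sum_{j<d}\rho^j\Lambda^{d-j}\|u\|_2^2\lesssim K\|u\|_2^2 .
\end{equation}
This proves \textbf{(T1)}. The entries of $\mathsf Q_\Lambda$ are bounded, so Lemma~\ref{lem:res}(i) gives
\[
|\E'U|\lesssim\sum_{j<d}\rho^j\sum_{B\in\mathcal B_j}\big(\|u\one_B\|_1+\kappa\,\omega(B)\big)^2 .
\]
Together with~\eqref{l1}, this proves the upper bound in \textbf{(T2)}.

Finally, let $U_{m,j}$ be the part of~\eqref{Utriple} with indices $m$ and $j$. Given subject $m$, it is a bilinear form in $Z_{m'}$ and $Z_{m''}$. Its matrix has entries of absolute value $\lesssim w_m(B)$ on $B\times B$, $B\in\mathcal B_j$, and vanishes elsewhere. Also $\sum_{s\in B}|u(s)|$ need not be controlled by $u_*(B)$, so we use the sharper form~\eqref{secondmoment} of Lemma~\ref{lem:res}(iii), established in its proof. In that form $f$ is replaced by $f_0=S(F+\hat h)\le u+2/K$, which satisfies
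\[
\sum_{s\in B}f_0(s)\le\sum_{s\in B}u(s)+\frac{2\Lambda^{d-j}}K\lesssim u_*(B)+\Lambda^{-j}.
\]
Consequently,
\[
\E'U_{m,j}^2\lesssim\sum_{B\in\mathcal B_j}\big(\Lambda^{j/2}+\rho^{2j}\omega(B)\big)\big(\Lambda^{-2j}+u_*(B)^2\big)\lesssim\Lambda^{-2bj}+\rho^j\Theta .
\]
Minkowski's inequality now gives $\E'U^2\lesssim1+\rho^d\Theta\lesssim1+K\Theta$, which is \textbf{(T3)}.\qed

\section{Proof of Corollary~\ref{cor:known}}\label{sec:pf3}

The lower bound obtained from~\eqref{easy} involves no censoring, so it applies to both variants.

In case (i), Lemma~\ref{lem:res}(i) gives $\theta_1=\theta_2$. Lemma~\ref{lem:form}(ii) is then available with $b=1/3$, whatever $\gamma$. The upper bound argument of Section~\ref{sec:pf1} applies with $\Phi_b=1$.

In case (ii), simulate independent copies $\tilde C^p_1$ and $\tilde C^p_2$ of $C^p_1$ and $C^p_2$. Censor the first subject further by $\tilde C^p_2$, and the second by $\tilde C^p_1$. The new data can be computed from the old data and the simulated variables. Both subjects now have the censoring survival function $\bar G^p_1\bar G^p_2$, and (i) applies with $\gamma^2$ in place of $\gamma$.\qed

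\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:pos}}
\begin{proof}
The case $\theta_1=\theta_2$, which includes $\gamma=1$, holds because $\mathsf L$ is nonnegative. So let $\gamma<1$ and $b\le\beta$. For real functions on $\R$ consider
\[
\mathcal E(\phi,\psi):=\frac12\iint\frac{(\phi(y)-\phi(z))(\psi(y)-\psi(z))}{|y-z|^{1+2b}}\,dy\,dz=c_b\int|\lambda|^{2b}\hat\phi(\lambda)\overline{\hat\psi(\lambda)}\,d\lambda,
\]
and write $\mathcal E(\phi):=\mathcal E(\phi,\phi)$. We identify a sequence with the step function which takes its values on the intervals $[s,s+1)$. Then $\langle\mathsf Lx,x'\rangle=\mathcal E(x,x')$.

\emph{Step 1.} Let $I\subset\Z$ be a bounded or unbounded interval. We claim that, if $\phi,\psi\in\ell^2(\Z)$ are supported in $I$ and in $I^c$, respectively, then
\begin{equation}\label{angle}
|\mathcal E(\phi,\psi)|\le\sin(\pi b)\sqrt{\mathcal E(\phi)\mathcal E(\psi)} .
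\end{equation}
Since $\mathsf L$ is bounded, we may assume that the supports are finite. Since $b<1/2$, the indicator of a unit interval is an $\mathcal E$-limit of smooth functions compactly supported inside it. It is thus enough to treat $\phi,\psi\in C_c^\infty(\R)$ supported in the interior and in the exterior of a real interval.

Suppose first that the support of $\psi$ lies to the left of that of $\phi$. The multiplier $|\lambda|^{2b}e^{i\pi b\,\mathrm{sgn}\lambda}$ corresponds, up to a positive constant, to the one-sided derivative
\[
\phi\mapsto\int_0^\infty\big[\phi(\cdot)-\phi(\cdot-z)\big]z^{-1-2b}\,dz .
\]
This function vanishes on the support of $\psi$. Hence
\[
\mathcal E(\phi,\psi)=c_b\int|\lambda|^{2b}\big(1-\cos(\pi b)\,e^{i\pi b\,\mathrm{sgn}\lambda}\big)\hat\phi\,\overline{\hat\psi}\,d\lambda .
\]
The factor in parentheses has modulus $\sin\pi b$, which gives~\eqref{angle} for half-lines.

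For a bounded interval, say $(0,r)$, we use the Kelvin transform $\phi\mapsto|y|^{2b-1}\phi(1/y)$. It preserves $\mathcal E$ on $C_c^\infty(\R\setminus\{0\})$; see~\cite[Lemma~2.2]{FW}. It sends $\phi$ and $\psi$ to test functions supported on opposite sides of $1/r$, so the half-line case applies.

\emph{Step 2.} For a nonnegative $w\in\ell^2(\Z)$ put
\[
\mathcal C_I(w):=\sum_{s\ne s'}\varphi(s-s')\,|\one_I(s)-\one_I(s')|\,w(s)w(s')=-2\,\mathcal E(w\one_I,w\one_{I^c}).
\]
We have $\mathcal E(w\one_I)+\mathcal E(w\one_{I^c})=\mathcal E(w)+\mathcal C_I(w)$. Thus~\eqref{angle} gives $\mathcal C_I(w)\le\sin(\pi b)[\mathcal E(w)+\mathcal C_I(w)]$, that is,
\begin{equation}\label{cut}
\mathcal C_I(w)\le\frac{\sin\pi b}{1-\sin\pi b}\,\mathcal E(w).
\end{equation}

\emph{Step 3.} Let $g:=\log(\theta_1/\theta_2)$, $w:=e^{g/2}x$ and $L:=\log(1/\gamma)$. Expanding the form, we get
\begin{equation}\label{davies}
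\langle\mathsf Lx,e^gx\rangle=\mathcal E(w)-\sum_{s\ne s'}\varphi(s-s')\Big[\cosh\frac{g(s)-g(s')}2-1\Big]w(s)w(s').
\end{equation}
Moreover,
\[
g=\int_0^L\big(\one\{\theta_2\le e^{-z}\}-\one\{\theta_1\le e^{-z}\}\big)\,dz .
\]
By monotonicity, the integrand is $\pm\one_{I_z}$ for an interval $I_z$, possibly empty. Hence
\[
|g(s)-g(s')|\le\int_0^L|\one_{I_z}(s)-\one_{I_z}(s')|\,dz\le L .
\]
By convexity, $\cosh(r/2)-1\le(r/L)[\cosh(L/2)-1]$ for $0\le r\le L$. By~\eqref{beta}, $\cosh(L/2)=1/\sin\pi\beta$. Using~\eqref{cut} and $\mathcal E(|w|)\le\mathcal E(w)$, we see that the sum in~\eqref{davies} is at most
\[
\frac{1-\sin\pi\beta}{\sin\pi\beta}\cdot\frac1L\int_0^L\mathcal C_{I_z}(|w|)\,dz\le\frac{1-\sin\pi\beta}{\sin\pi\beta}\cdot\frac{\sin\pi b}{1-\sin\pi b}\,\mathcal E(w)\le\mathcal E(w).\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:form}}
\begin{proof}
(i) Each $\mathsf A_M$ is a contraction, which gives the bound on the operator norm. By Parseval's identity, the squared $\ell^2$ norm of a row of $\mathsf A_M$ is of order
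\[
\int_0^\pi\big(1+(M\lambda)^{2b}\big)^{-2}d\lambda\lesssim\Phi_b(M)/M .
\]
So a row of $\mathsf Q_N$ has norm $\lesssim D_N+N^{1/4}\sum_MM^{1/4}\sqrt{\Phi_b(M)}\lesssim D_N$.

(ii) Put $y:=\theta_2u$, $r:=\theta_1/\theta_2\ge\gamma$ and $x_M:=\mathsf A_My$. Since $y=x_M+M^{2b}\mathsf Lx_M$, Lemma~\ref{lem:pos} gives
\[
\langle\theta_1u,\mathsf A_M\theta_2u\rangle=\langle y,rx_M\rangle=\langle x_M,rx_M\rangle+M^{2b}\langle\mathsf Lx_M,rx_M\rangle\ge\gamma\|x_M\|_2^2 .
\]
Summing over $M$, we obtain
\[
q_N(\theta_1u,\theta_2u)\ge\gamma^2D_N\|u\|_2^2+\frac\gamma{2\pi}\int_{-\pi}^\pi\Psi\,|\hat y|^2\,d\lambda,\qquad\Psi:=N^{1/4}\sum_M\frac{M^{3/4}}{(1+M^{2b}\hat{\mathsf L})^2}.
\]
Let $\ell(\lambda):=N\wedge(\pi/|\lambda|)$. Keeping only the largest $M\le\ell(\lambda)$ shows that $\Psi\gtrsim N^{1/4}\ell^{3/4}$. For $s\le N$, the Fourier transform of $\one_{\{1,\ldots,s\}}$ is bounded in modulus by $\ell$. The Cauchy-Schwarz inequality therefore gives
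\[
\|y\|_*^2\lesssim\int\frac{\ell^2}\Psi\cdot\int\Psi|\hat y|^2\lesssim N^{-1/4}\int\ell^{5/4}\cdot\int\Psi|\hat y|^2\lesssim\int\Psi|\hat y|^2 .
\]
As $1/\theta_2$ is monotone, summation by parts gives $\|u\|_*\le2\|y\|_*/\gamma$. This proves (ii) when $e_1=e_2=0$.

In general, let $e:=\|e_1\|_1+\|e_2\|_1$. By (i), the three remaining terms of the form are $\lesssim D_N(e\|u\|_2+e^2)$ in absolute value. They are thus at most $\frac12\gamma^2D_N\|u\|_2^2$ plus a constant multiple of $D_Ne^2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:res}}
\begin{proof}
(i) On the sites of a cut point $t$, put $\theta_m:=\bar G_m(t)$; then $e_m=0$ there. On the site $s$ of an open cell $I$, let $\theta_m(s)$ be the $F$-average of $\bar G_m$ over $I$, or $\inf_I\bar G_m$ if $F(I)=0$. Extend $\theta_m$ to $\Z$ by its first and last values. For an open cell,
\[
e_m(s)=\int_I\big(\theta_m(s)-\bar G_m\big)\bar F\,d\hat h .
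\]
The oscillation of $\bar G_m$ on $I$ is at most $\PP[C_m\in I]=\omega_m(s)$, and $\hat h(I)\le\kappa$. This gives the bound on $e_m$.

The function $\theta_m$ is nonincreasing. From an open cell $I$ to the next cut point, it drops by at most $\PP[C_m\in I]$. From the last site of a cut point $t$ to the next open cell $I$, it drops by at most $\PP[C_m=t]+\PP[C_m\in I]$. This gives the bound on its decrements.

(ii) The function $D:=F-\hat F$ satisfies $D(dt)=\mu(dt)-D(t-)\hat h(dt)$. Hence
\[
D(t)=\int_{(0,t]}\ \prod_{r'\in(r,t]}\big(1-\hat h\{r'\}\big)\,\mu(dr).
\]
The integrand is nondecreasing in $r$ with values in $[0,1]$, so $\|D\|_\infty\le2\sup_t|\mu(0,t]|$. At a cut point, $\mu(0,t]$ is a partial sum of $u$. If $t$ lies in an open cell with site $s$, then $\mu\ge-\hat h$ implies
\[
\sum_{r<s}u(r)-\kappa\le\mu(0,t]\le\sum_{r\le s}u(r)+\kappa .
\]
This proves (ii).

(iii) We have $|Z_m|\le S(R_m+\hat h)$. Therefore $\|Z_m\|_1\lesssim1$ and $\E'|Z_m|\le f_0:=S(F+\hat h)$. The Cauchy-Schwarz inequality and independence give
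\begin{equation}\label{secondmoment}
\E'\langle Z_m,\Gamma Z_{m'}\rangle^2\lesssim\E'\sum_{s,s'}\Gamma(s,s')^2|Z_m(s)||Z_{m'}(s')|\le\sum_{s,s'}\Gamma(s,s')^2f_0(s)f_0(s').
\end{equation}
Since $F=\mu+\bar F\hat h$ on $(0,\infty)$, we have $f_0\le u+2/K\le f$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:test}}
\begin{proof}
The choice of $K$ gives
\begin{equation}\label{Kchoice}
\kappa^2\le K^{1-\nu}\kappa^2\le\eps^2/A,\qquad K\le K^{1+\nu}\le4A\eps^{-2}.
\end{equation}
In this proof the implicit constants do not depend on $A$ or $A'$. Put $\bar\Theta:=J^{-1}\sum_{p\notin\mathcal P}\Theta^p$. Given the pilot data the $U^p$ are independent. By \textbf{(T3)}, the conditional variance satisfies
\begin{equation}\label{var}
\mathrm{Var}'(T_{\mathcal P})\lesssim\frac{\Phi(K)+K\bar\Theta}J\lesssim\frac A{A'}\big(\eps^4+\eps^2\bar\Theta\big).
\end{equation}

Suppose that $\Delta\ge\eps$. Any two populations lie outside at least one of the three pilot sets. So one of these sets satisfies $\sum_{p,q\notin\mathcal P}\|F^p-F^q\|_\infty^2\ge J^2\eps^2/3$. For this set, the triangle inequality, Lemma~\ref{lem:res}(ii) and \textbf{(T1)} give $\eps^2\lesssim\bar\Theta+\kappa^2$. By~\eqref{Kchoice} and \textbf{(T2)}, there is a constant $c_*>0$ such that, for all sufficiently large $A$,
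\[
\E'T_{\mathcal P}\ge c\,\bar\Theta/2\ge2c_*\eps^2 .
\]
This fixes $c_*$. By~\eqref{var} and Chebyshev's inequality, $\PP[T_{\mathcal P}<c_*\eps^2]\lesssim A/A'$.

Suppose now that $H_0$ holds, with common law $F$ and hazard measure $h(dt)=F(dt)/\bar F(t)$. Fix any of the three pilot sets. All the $\mu^p$ equal $\mu=\bar F\,(h-\hat h)$, and all the $u^p$ equal $u=S\mu$. The process
\[
Y(t):=\int_{(0,t]}\frac{\bar F}{V\vee v}\,(dR-V\,dh)
\]
is a martingale, with predictable variation at most $v^{-2}\int V\,dh$; see~\cite{Gill}. Thus $\sup_t\E Y(t)^2\le|\mathcal P|/v^2\lesssim1/J$. The number of pilot subjects with $X^p_1=\infty$ has mean at least $2v$. Outside an event of probability $\lesssim1/J$, we therefore have $V\ge v$ everywhere, and then $\mu(0,t]=-Y(t)$.

We use L\'epingle's inequality~\cite{Lepingle,PX}: for $r>2$, the $r$-variation $\mathcal V_r(Y)$ of a c\`adl\`ag martingale satisfies $\E\,\mathcal V_r(Y)^2\le c_r\sup_t\E Y(t)^2$. Take $r=2/(1-\nu)$. For $A'$ large, the inequalities of H\"older and Markov show that, with probability at least $1-\alpha/6$,
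\[
K\|u\|_2^2\le K\sum_{\text{cells }I}\mu(I)^2\le KN^\nu\,\mathcal V_r(Y)^2\lesssim\frac{K^{1+\nu}}J\lesssim\frac A{A'}\,\eps^2 .
\]
Choose $A$ large, and then $A'/A$ large. On the above event, \textbf{(T1-T2)} and~\eqref{Kchoice} give $\bar\Theta\le\eps^2$ and $\E'T_{\mathcal P}\le c_*\eps^2/2$. By~\eqref{var}, the conditional probability that $T_{\mathcal P}\ge c_*\eps^2$ is then at most $\alpha/6$. A union bound over the three pilot sets shows that the level is at most $\alpha$. For $A'/A$ large, the error probability under the alternative is at most $\alpha$ as well.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:mix}}
\begin{proof}
Draw the $J$ populations independently from $\Pi_0$, or from $\Pi_1$. In the first case $H_0$ holds. Let $\alpha':=(1-2\alpha)/3$. In the second case, if $J\ge J_0(c,\alpha)$, then with probability at least $1-\alpha'$ each of the two events occurs in at least $cJ/2$ populations. When this happens,
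\[
\Delta^2\ge\frac1{J^2}\sum_{p,q}\big(F^p\{\infty\}-F^q\{\infty\}\big)^2\ge c^4t^2 .
\]
Let $c_1\le c^2$. A test which separates at distance $\eps$ then distinguishes $P_0^{\otimes J}$ from $P_1^{\otimes J}$ with sum of errors at most $2\alpha+\alpha'=1-2\alpha'$. On the other hand, the total variation distance between these laws is at most $\frac12(e^{J\chi^2}-1)^{1/2}$.

If $\chi^2=0$, this is a contradiction for every $J\ge J_0$. Otherwise take $J=J_0\vee\lceil c_1/\chi^2\rceil$. Then $J\chi^2\le(J_0\vee2)c_1$, which gives a contradiction if $c_1$ is small enough.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:mask}}
\begin{proof}
\emph{Step 1: the profile.} Write $(1-z)^{\beta-1/2}=\sum_{s\ge0}d_sz^s$. The coefficients are positive, and $d_s\asymp(1+s)^{-a}$ with $1/2<a\le3/4$. Define two elements of $\ell^2(\Z)$ by
\[
\psi(s):=\begin{cases}d_{-s},&s\le0,\\-\gamma^{-1/2}d_{s-1},&s\ge1,\end{cases}\qquad\quad\psi'(s):=\vartheta_0(s)\psi(s).
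\]
Let $\hat\psi(\lambda):=\sum_s\psi(s)e^{is\lambda}$ and $H(\lambda):=(1-e^{i\lambda})^{\beta-1/2}$. Then
\[
\hat\psi=\overline H-\gamma^{-1/2}e^{i\lambda}H,\qquad\hat\psi'=\overline H-\gamma^{1/2}e^{i\lambda}H .
\]
For $0<\lambda\le\pi$, the argument of $1-e^{i\lambda}$ is $(\lambda-\pi)/2$. Hence $\mathrm{Re}(e^{i\lambda}H^2)=|H|^2\sin(\pi\beta-a\lambda)$. By~\eqref{beta}, the even and $2\pi$-periodic function $\varrho:=\mathrm{Re}(\hat\psi'\,\overline{\hat\psi})$ is given on $(0,\pi]$ by
\[
\varrho(\lambda)=2|H(\lambda)|^2\Big(1-\frac{\sin(\pi\beta-a\lambda)}{\sin\pi\beta}\Big).
\]
The last factor vanishes at $\lambda=0$. It cancels the singularity of $|H|^2\asymp|\lambda|^{2\beta-1}$, and so
\begin{equation}\label{cancel}
|\varrho(\lambda)|\lesssim|\lambda|^{2\beta}\wedge1 .
\end{equation}

For an integer $M\ge1$, let $\psi_M(s):=M^{-a}\psi(\lceil s/M\rceil)$ and $\psi_M':=\vartheta_0\psi_M$. Then $|\psi_M(s)|\asymp(M+|s|)^{-a}$, and
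\[
\varrho_M(\lambda):=\mathrm{Re}\big(\hat\psi'_M\,\overline{\hat\psi_M}\big)(\lambda)=M^{-2a}\,\frac{\sin^2(M\lambda/2)}{\sin^2(\lambda/2)}\,\varrho(M\lambda).
\]
By~\eqref{cancel},
\begin{equation}\label{rhoM}
|\varrho_M(\lambda)|\lesssim M^{1-2\beta}\big[(M|\lambda|)^{2\beta}\wedge(M|\lambda|)^{-2}\big],\qquad|\lambda|\le\pi .
\end{equation}

\emph{Step 2: a random scale and a random shift.} If $\beta<1/4$, let $M=1$. If $\beta=1/4$, let $M$ be uniform on the powers of two in $[1,K]$. Let $\zeta\in\Z$ be independent of $M$, with
\[
\PP[\zeta=z]=c_K(K+|z|)^{-2a}.
\]
The normalizing factor satisfies $c_K\asymp K^{2\beta}$. Put $y^0(\ell):=(K+|\zeta|)^a\psi_M(\ell-\zeta)$ for $1\le\ell\le K$, and
\[
(\tau,y):=\begin{cases}(K,\sqrt\gamma\,y^0),&\zeta\le0,\\(\zeta\wedge K,\,y^0),&\zeta\ge1.\end{cases}
\]
In all cases,
\begin{equation}\label{product}
x(\ell)\,y(\ell')=(K+|\zeta|)^{2a}\,\psi'_M(\ell-\zeta)\,\psi_M(\ell'-\zeta).
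\end{equation}

If $|\zeta|\ge2K$, then $|y(\ell)|\asymp1$. If $|\zeta|<2K$, then $|y(\ell)|\lesssim K^a(1+|\ell-\zeta|)^{-a}$. Also $\PP[\zeta=z]\lesssim1/K$ for all $z$. Summing over $\ell$, or over $z$, proves (i). The event $\{\zeta\ge2K\}$ has probability bounded below. On it we have $\tau=K$, and every $y(\ell)$ is positive and of order one. This proves (ii).

By~\eqref{product}, the $(\ell,\ell')$ entry of $\E(x\otimes y+y\otimes x)$ is $2c_K$ times the Fourier coefficient of order $\ell-\ell'$ of $\E\varrho_M$. Parseval's identity gives
\[
\|\E(x\otimes y+y\otimes x)\|_{HS}^2\lesssim K^{1+4\beta}\int_{-\pi}^\pi|\E\varrho_M(\lambda)|^2\,d\lambda .
\]
If $\beta<1/4$, the integral is bounded by~\eqref{cancel}, and $K^{1+4\beta}=K^2/\Phi_\beta(K)$. If $\beta=1/4$, summing~\eqref{rhoM} over the powers of two gives
\[
|\E\varrho_M(\lambda)|\lesssim\frac{(K\wedge|\lambda|^{-1})^{1/2}}{1+\log K}.
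\]
The integral is then $\lesssim1/(1+\log K)$. This proves (iii).
\end{proof}

\end{document}
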